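# How Many Eigenvectors Does a Planted Clique Need? Sharp Rank Thresholds for the Spannogram

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spannogram algorithm searches for a densest $k$-subgraph through the top $d$ eigenvectors of the adjacency matrix. We determine, with sharp constants, how large $d$ must be for it to find a $k$-clique planted in $G(n,1/2)$, for all $n^\delta\le k\le(1-\delta)\sqrt n$.

There are two thresholds, which are simplest to state for $k=o(\sqrt n)$. The densest $k$-subgraph of the rank-$d$ approximation jumps from missing almost all of the clique to containing almost all of it at $d=(n/k)\ln(n/k)$. The best of the algorithm's candidate subgraphs improves gradually, and contains a fraction $\min\{1,d/(2k\ln(n/k))\}+o(1)$ of the clique. The proofs rest on a local semicircle law that holds on all small vertex sets simultaneously, and on a universality theorem for combinatorial optimization over eigenspaces.

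## 1 Introduction

The Densest $k$-Subgraph problem (DkS) asks for $k$ vertices of a graph that span as many edges as possible. Papailiopoulos, Mitliagkas, Dimakis and Caramanis [PMDC] approach it by truncating the adjacency matrix $A$ to its top $d$ eigenvalues. Their Spannogram routine lists $O(n^d)$ candidate subgraphs, one of which is optimal for the truncated matrix $A_d$. With $d=2$ and a degree test, they recover a planted clique of size $9.15\sqrt n$.

The rank is the accuracy parameter of this method, so one would expect a larger rank to find smaller cliques. How much larger must it be? The error bound $\lambda_{d+1}+|\lambda_n|$ of [PMDC] does not say. For $k\le(1-\delta)\sqrt n$ it exceeds the density of the clique whenever $\lambda_{d+1}\ge0$.

**Our Contributions.** We answer this question for both the optimum of $A_d$ and the full list of candidates. Rank two suffices at $k=10\sqrt n$, but at $k=0.99\sqrt n$ every candidate misses almost all of the clique until $d$ has order $\sqrt n\ln n$.

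For smaller cliques the two versions of the method separate. Scoring candidates on $A_d$ instead of $A$, as the MapReduce implementation in [PMDC] does, leaves the worst-case guarantee unchanged. We show that for $k=o(\sqrt n)$ it multiplies the required rank by $(1+o(1))\,n/(2k^2)$.

**Eigenvectors of random graphs.** The results hold for the actual $0/1$ matrix, which has no rotational symmetry. We must evaluate the maximum of $\binom nk$ quadratic forms in its eigenvectors, to a relative accuracy $o(k/\sqrt n)$ that can be polynomially small. We prove that such maxima, and also min–max values, agree to this accuracy with those of a Gaussian matrix (Lemma 3).

**Related work.**

*Planted clique:* Polynomial-time algorithms exist for $k=\Omega(\sqrt n)$ [AKS98, DM15], and [KM26] gives recent improvements in running time. Our results concern what the top eigenspace can do and give no faster algorithm. In a Gaussian version of the problem, tests based on eigenvalues fail below $\sqrt n$ [MRZ14]. Densest subgraphs of the untruncated matrix with prescribed overlap are studied in [GZ19]. We know of no earlier determination of the required rank below $\sqrt n$, even up to constants.

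*Spiked random matrices:* It is known that a subcritical spike biases the eigenvectors near the spectral edge [BKYY16, Noi21]. This bias is the signal we use. Isotropic local laws [KY13, BEK+14] control polynomially many directions at once. Eigenvector universality is studied in [TV12, BL26], among others. We know of no such result that covers exponentially many directions at the accuracy needed here.

*Gaussian models:* All-or-nothing transitions are known for sparse spiked Gaussian models [BMR20, NZ20], and maximum likelihood in this regime is studied in [CPSB21]. Our Lemma 5 is a result of that kind. Its rate function also governs extreme Wishart minors of fixed size [DJPY26].

*Techniques:* We use Lindeberg's method with a soft maximum [Cha05], the entrywise interpolation of [KY17], Maurey's sampling argument [Pis81], and concentration to boost a small probability, as in [Fri90].

## 2 The Algorithm

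We recall the method of [PMDC]. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$. For a vertex set $S$, put $x_S=\mathbf 1_S/\sqrt{|S|}$.

**Step 1:** Form $A_d=\sum_{i\le d}\lambda_iv_iv_i^T$.

**Step 2:** List the family $\mathcal S_d$ of *candidates*. These are the sets that index the $k$ largest entries of some nonzero vector in $\operatorname{span}(v_1,\dots,v_d)$. The treatment of ties will not matter.

**Step 3:** Output a candidate that maximizes $x_S^TAx_S$.

The guarantees of [PMDC] are proved for the solution of
$$\mathcal Q_d:\qquad \max_{|S|=k}\ x_S^TA_dx_S .$$
Suppose $A_d$ is positive semidefinite. By convexity, a maximizer $S$ of $\mathcal Q_d$ indexes the $k$ largest entries of $A_dx_S$, so it is a candidate.

## 3 Recovery Guarantees

Fix $\delta>0$ and let $n^\delta\le k\le(1-\delta)\sqrt n$. Plant a clique on a $k$-set $K$ in $G(n,1/2)$. The *overlap* of a set $S$ is $\gamma(S)=|S\cap K|/k$. Define
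$$\theta=\frac k{\sqrt n},\qquad t=\frac1{(1-\theta)^2},\qquad L=\ln\frac nk,\qquad h=kL,\qquad \varphi(u)=\frac{u-1-\ln u}2 .$$
The two thresholds are
$$d_Q=\frac{h}{\varphi(t)},\qquad\qquad d_A=\frac{2h}{t}.$$
For $k=o(\sqrt n)$ they satisfy $d_Q\sim(n/k)\ln(n/k)$ and $d_A\sim2k\ln(n/k)$. We write "whp" for "with probability $1-o(1)$". Proofs are in the Appendix.

**Theorem 1.** *Fix $\varepsilon>0$ and let $1\le d\le n/3$.*

1. *If $d\le(1-\varepsilon)d_Q$, then whp every maximizer of $\mathcal Q_d$ has overlap $o(1)$.*
2. *If $d\ge(1+\varepsilon)d_Q$, then whp every maximizer of $\mathcal Q_d$ has overlap $1-o(1)$.*

**Theorem 2.** *Let $1\le d\le n/3$, and set*
$$\gamma_*=\frac{d}{2h-(t-1)d}\ \text{ if }d<d_A,\qquad \gamma_*=1\ \text{ if }d\ge d_A .$$
*Whp the largest overlap of any candidate is $\gamma_*+o(1)$, and the output of Step 3 has overlap $\gamma_*+o(1)$.*

**Remark 1.** Any $k$-set of overlap $1-o(1)$ yields $K$ exactly: keep the vertices with at least $3k/4$ neighbors in the set. This works because whp no vertex outside $K$ has more than $0.6k$ neighbors in $K$.

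**Remark 2.** We do not treat $k=n^{o(1)}$ or the critical window $k/\sqrt n\to1$. The condition $d\le n/3$ keeps $A_d$ positive semidefinite whp.

## 4 Where the Thresholds Come From

This section is only a guide to the proofs. After scaling by $\sqrt n$, the eigenvectors $v_2,\dots,v_d$ behave like independent Gaussian vectors with variance $t$ along $x_K$ and variance $1$ in the orthogonal directions.

**The rank-$d$ optimum.** In these units the clique scores about $td$. A fixed set disjoint from $K$ scores this much with probability about $e^{-d\varphi(t)}$, and there are about $e^h$ such sets. The two exponents balance at $d_Q$.

**The candidates.** Let $T\subseteq K$ have size $\gamma k$. The squared projection of $x_T$ on the eigenspace is about $(1+(t-1)\gamma)d/n$. The $k$-th largest entry of a unit vector in that space is at least about $\sqrt{2L/n}$. Lifting $T$ above this level requires $(1+(t-1)\gamma)d\ge2\gamma h$, which gives $\gamma_*$.

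## 5 Appendix

### 5.1 The model and its spectrum

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\delta$ and other fixed parameters. Thus $t\lesssim1$, $t-1\asymp\theta$ and $d_Q\asymp h/\theta^2$. An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if $|X|\le n^\varepsilon Y$ is overwhelming for every $\varepsilon>0$. The letter $\omega$ denotes any deterministic sequence with $1\le\omega=n^{o(1)}$.

Let $\rho$ be the semicircle density on $[-2,2]$ and $m(z)$ its Stieltjes transform. Write $\eta=|\operatorname{Im}z|$. For bounded $z$ we have $z+m=-1/m$, $c\le|m|\le1$ and $|\operatorname{Im}m|\lesssim|z-2|^{1/2}$. We use three published results.

* **Rigidity** [EYY12]. Let $W$ be an $N\times N$ symmetric matrix such that $\sqrt NW$ has independent, centered, uniformly subgaussian entries, with variance $1$ off the diagonal and a common variance at most $2$ on it. Then $\|W\|\le2+O_\prec(N^{-2/3})$. Uniformly in $E$, the number of eigenvalues above $E$ is $N\int_E^\infty\rho+O_\prec(1)$.
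* **Isotropic law** [KY13, BEK+14]. For a GOE matrix $W$ and fixed unit vectors $a,b$,
$$a^T(W-z)^{-1}b-m\langle a,b\rangle\prec\sqrt{|\operatorname{Im}m|/(n\eta)}+1/(n\eta),$$
simultaneously for all bounded $z$ with $\eta\ge n^{-1+\varepsilon}$.
* **Hanson–Wright** [RV13]. Let $\xi$ have independent centered entries of variance $1/n$ and subgaussian norm $O(n^{-1/2})$. For a fixed matrix $R$, with probability $1-O(e^{-p})$,
$$|\xi^TR\xi-\operatorname{tr}R/n|\lesssim(\sqrt p\,\|R\|_F+p\|R\|)/n.\tag{1}$$
Applying this to the traceless part of $R$ gives (1) for $\xi$ uniform on the unit sphere of $\mathbb R^n$, provided $p\le cn$.

Let $x=x_K$ and $e=\mathbf 1/\sqrt n$. Write
$$M=\frac{2A+I}{\sqrt n}=W+\theta xx^T+\sqrt n\,ee^T .$$
The off-diagonal entries of $\sqrt nW$ are $0$ inside $K$ and independent signs elsewhere. Its diagonal is $-\mathbf 1_K$. We call this the *graph model*.

In the *Gaussian model*, $M$ is given by the last expression with $W$ a GOE matrix of off-diagonal variance $1/n$. In the *$\tau$-model*, each entry $W_{ij}$ with $i\le j$ independently follows its Gaussian law with probability $\tau$ and its graph law otherwise.

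Let $\mu_i,v_i$ be the eigenpairs of $M$ in decreasing order, let $\ell(E)=E-n^{-1/2}$, and put
$$P_d=\sum_{i=2}^dv_iv_i^T,\qquad B_d=\sum_{i=2}^d\ell(\mu_i)v_iv_i^T .$$
In the graph model,
$$2A_d/\sqrt n=\ell(\mu_1)v_1v_1^T+B_d.\tag{2}$$

In Lemmas 1–5 we assume $ch\le d\le n/3+O(k)$, so that $k=o(d)$. Set
$$\kappa=(d/n)^{2/3},\qquad \sigma=\frac k{n\sqrt\kappa},\qquad\Lambda=\max(1,\sigma/\eta).$$
Define $E_d$ by $n\int_{E_d}^2\rho=d$. Then $2-E_d\asymp\kappa$ and $E_d>1/2$. An interval of length $\sigma$ at $E_d$ has semicircle mass $\asymp k/n$.

**Lemma 1.** *(a) In every $\tau$-model the following event is overwhelming: $\|W\|\le C$, and after deleting any $s\ge0$ indices from $M$, the number of eigenvalues above any $E$ is $n\int_E^\infty\rho+O(k+s)$.*

*(b) In the graph and Gaussian models, whp $\mu_2\le2+\kappa$, $\mu_1=\sqrt n+O(1)$, and*
$$\mu_1v_1=\sqrt n\langle e,v_1\rangle e+w,\qquad\text{where }\|w-We\|\lesssim\sqrt{k/n}.\tag{3}$$

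*Proof.* Rigidity applies to the minor $W'$ of $W$ on $K^c$, after rescaling by $1+O(k/n)$. Interlacing then gives the counts in (a). The norm bound is the usual net bound.

For (b), let $H=W+\theta xx^T$, $E=2+\kappa$ and $R=(E-W')^{-1}$. Since $\kappa\ge(k/n)^{2/3}$, rigidity shows that $R$ is positive definite with $\|R\|\le2/\kappa$. It also gives
$$\operatorname{tr}R/n\le1+O(k/(n\kappa))=1+o(1),$$
so $\|R\|_F^2\lesssim n/\kappa$. By (1) and a net of the unit sphere of $\mathbb R^K$, we get $W_{KK^c}RW_{K^cK}\preceq(1+o(1))I$. Since $\|W_{KK}\|=o(1)$, the Schur complement of $E-W'$ in $E-H$ is at least $(1-\theta-o(1))I$. Hence $\mu_2\le\lambda_{\max}(H)<E$.

Finally, $\|H\|\lesssim1$ gives $\mu_1=\sqrt n+O(1)$ and, for a suitable sign, $\|v_1-e\|\lesssim n^{-1/2}$. So (3) holds with $w=Hv_1$. ∎

**Smooth cutoffs.** Call $f$ *admissible* if it is a sum of $O(\ln n)$ smooth pieces of the following kind. Each piece is supported on a subinterval of $[2-C\kappa,2+C\kappa]$ of some length $a\ge\sigma$, and its $p$-th derivative is $O_p(a^{-p})$ for every $p\ge0$.

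Fix a large $N$ and apply the Helffer–Sjöstrand formula to each piece, using an almost analytic extension of order $N+1$ cut off at height $a$. The resulting density is $O(\eta^{N+1}/a^{N+2})$ on a box of side $O(a)$. Summing, we get a complex measure $\nu$ on $\mathcal D=\{z:|z-2|\le C\kappa,\ \eta>0\}$ such that
$$f(M)=\int G(z)\,d\nu(z),\qquad \int\eta^{-1}\Lambda^N\,d|\nu|\lesssim\ln n,\qquad G(z)=(M-z)^{-1}.\tag{4}$$

Let $\chi_\pm$ rise smoothly from $0$ to $1$ on an interval of length $\sigma$ at $E_{d\pm C_1k}$, and fall back to $0$ on $[2+\kappa,2+2\kappa]$. Telescoping over steps of widths $\sigma,2\sigma,4\sigma,\dots$ shows that $\chi_\pm$, $\chi_\pm^2$ and $\ell\chi_\pm$ are admissible. For $C_1$ large, Lemma 1 gives whp, in both the graph and Gaussian models,
$$P_{d-Ck}\preceq\chi_-(M)\preceq P_d\preceq\chi_+(M)\preceq P_{d+Ck}.\tag{5}$$
The same chain holds with $B$ and $\ell\chi_\pm$ in place of $P$ and $\chi_\pm$.

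### 5.2 A local law on all small vertex sets

Let
$$\Theta(z)=(m^{-1}I+\theta xx^T)^{-1}=mI-\frac{\theta m^2}{1+\theta m}xx^T.$$
Since $|1+\theta m|\ge\delta$, this matrix is bounded, is $\frac12$-Hölder in each half-plane, and satisfies $\|\operatorname{Im}\Theta\|\lesssim|\operatorname{Im}m|$.

**Lemma 2.** *In every $\tau$-model, the following hold simultaneously for all $z\in\mathcal D$, all $S\supseteq K$ with $|S|\le k\omega$, and all unit vectors $y$ supported on $S$:*
$$\|G_{SS}-\Theta_{SS}\|^2\prec\kappa\Lambda\sigma/\eta,\qquad\|Gy\|^2\prec\Lambda\sqrt\kappa/\eta .$$

*Proof.* We may assume $\operatorname{Im}z>0$. The second bound follows from the first, because $\|Gy\|^2=\operatorname{Im}(y^TGy)/\eta$.

Fix a small $\varepsilon>0$. First consider any bounded $z$ with $\eta\ge n^\varepsilon\sigma$. Put $R=(M_{S^cS^c}-z)^{-1}$, $Y=W_{S^cS}$ and $\tilde e=\mathbf 1_{S^c}/\sqrt n$. Schur's formula gives
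$$(G_{SS})^{-1}=W_{SS}+\theta xx^T+n^{-1/2}\mathbf 1_S\mathbf 1_S^T-z-(Y+\tilde e\mathbf 1_S^T)^TR\,(Y+\tilde e\mathbf 1_S^T).$$

Lemma 1(a) and integration by parts give $\operatorname{tr}R/n-m\prec k/(n\eta)$. Also $\|R\|\le1/\eta$ and $\|R\|_F^2=\operatorname{Im}\operatorname{tr}R/\eta$. For a fixed unit vector $a$, the vector $Ya$ is independent of $R$ and satisfies the hypotheses of (1). Take $p=Ck\omega\ln n$, and a union bound over $S$ and over nets for $a$ and $z$. This yields
$$\|Y^TRY-mI\|\prec\sqrt{\frac{k\operatorname{Im}m}{n\eta}}+\frac k{n\eta}.$$
The same union bound, with subgaussian tails for linear forms, gives $\|W_{SS}\|\prec\sqrt{k/n}$ and $\|Y^TR\tilde e\|\prec\sqrt{k/n}\,\|R\tilde e\|$.

For the terms involving $\tilde e$, use the identity
$$\sqrt n\,\|\tilde e\|^2R\tilde e=\tilde e-R(W_{S^cS^c}-z)\tilde e .$$
It gives $\|R\tilde e\|\lesssim1/(\sqrt n\eta)$. Pairing it with $\tilde e$ then gives $\tilde e^TR\tilde e=n^{-1/2}+O(1/(n\eta))$. So the multiples of $\mathbf 1_S\mathbf 1_S^T$ in Schur's formula cancel up to norm $O_\prec(k/(n\eta))$, and the cross terms obey the same bound. Therefore
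$$\|(G_{SS})^{-1}-(\Theta_{SS})^{-1}\|\prec\sqrt{\frac{k\operatorname{Im}m}{n\eta}}+\frac k{n\eta}+\sqrt{\frac kn}.\tag{6}$$
Since $k/(n\eta)=\sqrt\kappa\,\sigma/\eta$, the right side is $O(n^{-\varepsilon/2})$. Hence (6) also bounds $\|G_{SS}-\Theta_{SS}\|$. This proves the lemma when $\eta\ge n^\varepsilon\sigma$.

Now let $z\in\mathcal D$ have $\eta<\eta_0:=n^\varepsilon\sigma$, and put $z_0=\operatorname{Re}z+i\eta_0$. By (6), $\|G(z_0)y\|^2\prec n^\varepsilon\sqrt\kappa/\eta_0$. Moreover $\|G(z)y\|\le(\eta_0/\eta)\|G(z_0)y\|$. The resolvent identity gives
$$\|G_{SS}(z)-G_{SS}(z_0)\|\prec n^{2\varepsilon}\sqrt\kappa\,\sigma/\eta .$$
The difference $\|\Theta(z)-\Theta(z_0)\|\lesssim\sqrt{\eta_0}$ obeys the same bound. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### 5.3 Comparison with the Gaussian model

Call a vector *flat* if it has at most $k\omega$ nonzero entries, each of size at most $\omega/\sqrt k$. A *form* is a function
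$$X(W)=\alpha_0+\alpha_1\,y^Tf(M)y'+\alpha_2\sqrt{k/n}\;y^TWe$$
with deterministic data, where $y,y'$ are flat, $|\alpha_1|,|\alpha_2|\le\omega$, and $f$ comes from a bounded list of admissible functions. Put
$$\Delta=\max(\sqrt{dk},\theta d)/n .$$

**Lemma 3.** *Let $Z=\min_a\max_bX_{ab}$ for a family of at most $e^{k\omega}$ forms. For every deterministic $r$,*
$$\Pr_{\rm graph}(Z\ge r)\le\Pr_{\rm Gauss}(Z\ge r-k^{-1/20}\Delta)+o(1).$$
*The same holds with the two models exchanged.*

*Proof.* Work in the $\tau$-model, and let
$$\beta_0=k/\Delta=\sqrt n\,\min(\sqrt k\,\kappa^{-3/4},\ \kappa^{-3/2}).$$
All bounds below hold simultaneously for all forms, and uniformly in $\tau$.

*Step 1: the influence of a vertex.* For a given form, let $S=K\cup\operatorname{supp}y\cup\operatorname{supp}y'$ and define
$$r_i(z)^2=|(Gy)_i|^2+|(Gy')_i|^2,\qquad c_i=\int r_i^2\Lambda^3\,d|\nu|,\qquad g_i=\frac{\beta_0c_i+1}{\sqrt n}.$$
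Apply Lemma 2 to $S$ and to $S\cup\{i\}$, and integrate using (4). This gives
$$\sum_ic_i\prec\sqrt\kappa,\qquad\sum_{i\in S}c_i\prec\kappa,\qquad c_i\prec\frac\kappa k\mathbf 1_{i\in S}+\frac{k\sqrt\kappa}n .$$
In particular $\sum_ic_i^2\prec\kappa^2/k+k\kappa/n$. Using $(k/n)^{2/3}\le\kappa\le1$ and $k^2\le n$, we obtain
$$\begin{aligned}
\max_ig_i&\prec k^{-1/2}+k^{3/2}\kappa^{-1/4}/n\lesssim k^{-1/3},\\
\sum_ig_i^2&\prec1+k^2/(n\sqrt\kappa)\lesssim k^{1/3},\\
\sum_{i\in K}g_i&\prec1+\min(\sqrt k\,\kappa^{1/4},\kappa^{-1/2})\lesssim k^{1/3}.
\end{aligned}\tag{7}$$

*Step 2: changing one entry.* Fix $i\le j$, and let $\partial$ denote differentiation in $\xi=\sqrt nW_{ij}$. We claim that
$$\sup_{|\xi|\le\ln n}|\beta_0\,\partial^qX|\prec(g_ig_j)^{q/2}\qquad(1\le q\le4),\tag{8}$$
where the $g_i$ are evaluated at the original matrix.

By (4) and $\|G\|\le1/\eta$, the region $\Lambda>n^{1/4}$ contributes $O(n^{-10})$. Elsewhere, Lemma 2 bounds the block of $G$ on $\{i,j\}$ by $O_\prec(\Lambda)$. By the resolvent identity, this bound persists when $\xi$ is changed, and the new value of $r_i$ is $O_\prec(r_i+n^{-1/2}\Lambda r_j)$.

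The derivative $\partial^q(y^TGy')$ is $n^{-q/2}$ times a sum of $O(1)$ products. Each product consists of a factor $(Gy)_{i'}$, a factor $(Gy')_{j'}$, and $q-1$ entries of the block, with $i',j'\in\{i,j\}$. For $q=1$ we have $\{i',j'\}=\{i,j\}$. So the spectral term of $X$ contributes to (8) at most
$$O_\prec\big(\sqrt{g_ig_j}+n^{-1/2}(g_i+g_j)\big)\ \text{ if }q=1,\qquad O_\prec\big(n^{-(q-1)/2}(g_i+g_j)\big)\ \text{ if }q\ge2 .$$
The linear term contributes only for $q=1$, and then $O_\prec(\beta_0n^{-3/2})=O_\prec(n^{-1/2})$. Since $n^{-1/2}\le g_i\prec1$, this proves (8).

*Step 3: smoothing.* Let $\beta=k^{1/12}\beta_0$ and
$$F=-\frac1\beta\ln\sum_a\Big(\sum_be^{\beta X_{ab}}\Big)^{-1}.$$
Then $|F-Z|\le k\omega/\beta=\omega k^{-1/12}\Delta$. The weights $\pi_{ab}=\partial F/\partial X_{ab}$ form a probability distribution. Write $\langle\cdot\rangle_\pi$ for the corresponding average.

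Let $\varsigma=k^{-1/20}\Delta/3$ and $\Phi=\psi((F-r)/\varsigma)$, where $\psi$ is a fixed smooth function rising from $0$ to $1$ on $[-2,-1]$. It suffices to show that $\mathbb E\Phi$ differs by $o(1)$ between the two models.

The $p$-th derivative of $\ln\sum_be^{Y_b}$ is a polynomial in Gibbs averages of products of derivatives of $Y$, of total order $p$. By Hölder's inequality it is at most a constant times the Gibbs average of $\sum_{q\le p}|\partial^qY|^{p/q}$. Apply this to both sums in $F$, and use $\beta\varsigma\ge1$. For $p\le4$ we get
$$|\partial^p\Phi|\lesssim\frac1{\beta\varsigma}\sum_{q\le p}\big\langle|\beta\,\partial^qX|^{p/q}\big\rangle_\pi .$$

By (7) and (8), moving $\xi$ within $[-\ln n,\ln n]$ changes every $\beta X_{ab}$ by $O_\prec(k^{-1/4})$. It therefore changes every weight by a bounded factor. Hence
$$\sup_{|\xi|\le\ln n}|\partial^p\Phi|\prec\frac{k^{1/3}}{\beta\varsigma}\big\langle(g_ig_j)^{p/2}\big\rangle_\pi,\tag{9}$$
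where $\pi$ is now evaluated at the original matrix, and so is the same for all $i,j$.

*Step 4: interpolation.* The derivative of $\mathbb E\Phi$ in $\tau$ is a sum over $i\le j$. Each term is the difference between the expectations with $W_{ij}$ resampled from its Gaussian law and from its graph law. These laws have equal moments of all orders below $p$, where

* $p=4$ for off-diagonal pairs not inside $K$;
* $p=2$ for off-diagonal pairs inside $K$ and for diagonal entries outside $K$;
* $p=1$ for diagonal entries in $K$.

Expand around $\xi=0$ and bound the remainder of order $p$ by (9). Values $|\xi|>\ln n$ and failures of overwhelming events are negligible, since (4) bounds all these derivatives by a fixed power of $n$. Summing inside the average and using (7),
$$\Big|\frac{d\,\mathbb E\Phi}{d\tau}\Big|\prec\frac{k^{1/3}}{\beta\varsigma}\,\mathbb E\Big\langle\Big(\sum_ig_i^2\Big)^2+\Big(\sum_{i\in K}g_i\Big)^2+\sum_ig_i^2+\sum_{i\in K}g_i\Big\rangle_\pi\prec\frac k{\beta\varsigma}=3k^{-1/30}.$$
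This is $o(1)$ because $k\ge n^\delta$. ∎

### 5.4 Analysis of the Gaussian model

Let $x'$ be the unit vector along $x-\langle x,e\rangle e$. Define
$$\varrho(E)=\frac1{1-\theta E+\theta^2},\qquad a_d=\int_{E_d}^2\ell\rho,\qquad b_d=\int_{E_d}^2\ell\,(\varrho-1)\rho,\qquad\epsilon_d=\frac{\sqrt{dh}}n .$$
Changing $d$ by $O(k)$ changes $a_d$ and $b_d$ by $O(k/n)=o(\epsilon_d)$. A *spiked sample* is a matrix $\Gamma$ with independent rows of law $N(0,I+(t-1)xx^T)$.

**Lemma 4.** *We have $b_d\gtrsim\theta d/n$. In the Gaussian model the following hold whp.*

*(a) $\|P_de\|^2\lesssim\kappa/n$, $\ \|P_dx'\|^2\lesssim d/n$, and $\|P_dWe\|^2\lesssim\kappa$.*

*(b) For all $k$-sets $S$, $\ x_S^TB_dx_S=a_d+\gamma(S)^2b_d+O(\epsilon_d)$.*

*(c) If $d\lesssim d_Q$, then under a suitable coupling with a spiked sample $\Gamma$ with $d-1$ rows,*
$$\tfrac n2\,(x_S^TB_dx_S-a_d)=\|\Gamma x_S\|^2-d+o(\sqrt{dh})\qquad\text{for all }1\le|S|\le k .$$

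*Proof.* By Stieltjes inversion, $m/(1+\theta m)$ is the transform of the probability density $\varrho\rho$. So $b_d$ is the covariance under $\rho$ of $\varrho$ with the nondecreasing function $\ell\mathbf 1_{[E_d,2]}$. Since $\varrho'\ge\theta/16$, Chebyshev's association inequality gives $b_d\ge\frac\theta{16}\int_{E_d}^2E\ell\rho\gtrsim\theta d/n$.

*(a)* Let $U=[x',e]$. Woodbury's formula reads
$$(U^TGU)^{-1}=(U^T(W-z)^{-1}U)^{-1}+U^T(\theta xx^T+\sqrt n\,ee^T)U .$$
For $z\in\mathcal D$ with $\Lambda\le\sqrt k$, the isotropic law shows that the first term on the right is $m^{-1}I+O_\prec(\Psi)$, where $\Psi=(\sqrt\kappa/(n\eta))^{1/2}$. Here $n^{-1/2}\lesssim\Psi\le k^{-1/4}$. Inverting this $2\times2$ matrix gives
$$x'^TGx'=\frac m{1+\theta m}+O_\prec(\Psi),\qquad e^TGe=\frac1{\sqrt n+O(1)}.$$

Since $P_d\preceq C\kappa\operatorname{Im}G(2+i\kappa)$, the second estimate bounds $\|P_de\|$. Integrate the first estimate using (4), with $f=\ell\chi_\pm$. The error is $O_\prec(\sqrt d/n)$, and the region $\Lambda>\sqrt k$ is negligible for large $N$. By (5) and Lemma 1,
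$$x'^TB_dx'=a_d+b_d+o(\epsilon_d),\qquad\operatorname{tr}B_d=na_d+O(k).\tag{10}$$
This bounds $\|P_dx'\|$. The last bound in (a) follows from $We=Me-\theta\langle x,e\rangle x-\sqrt n\,e$.

*(b)* Write $B=B_d$, and let $\Pi$ project onto $\{x',e\}^\perp$. For $y=x_S$ with $|S|\le k$, put $y_\parallel=\langle y,x'\rangle$ and $y_\perp=\Pi y$. Then $y_\parallel^2+\|y_\perp\|^2=1-O(k/n)$. By (a), deleting the component of $y$ along $e$ changes $y^TBy$ by $O(\sqrt k/n)$.

The law of $M$ is invariant under orthogonal maps that fix $x'$ and $e$. We may therefore conjugate by an independent Haar map $O$ of this kind, and study
$$y_\parallel^2\,x'^TBx'+2y_\parallel\langle\Pi Bx',Oy_\perp\rangle+(Oy_\perp)^T\Pi B\Pi\,(Oy_\perp).\tag{11}$$
There are $e^{O(h)}$ vectors $y$. We have $\|\Pi Bx'\|^2\lesssim d/n$, and $\Pi B\Pi$ has bounded norm and rank below $d$. Apply (1) on the sphere with $p=Ch\lesssim d$. The middle term of (11) is $O(\epsilon_d)$, and the last is $\|y_\perp\|^2a_d+O(\epsilon_d)$. For $k$-sets, $y_\parallel=\gamma(S)+O(k/n)$. Now (10) gives (b).

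*(c)* Here $\kappa\to0$ and $\theta d/n\lesssim\epsilon_d$. On $[E_d,2]$ we have
$$\varrho-1=\frac{\theta(E-\theta)}{1-\theta E+\theta^2}=(1+o(1))(t-1).$$
Hence $b_d=2(t-1)d/n+o(\epsilon_d)$. By (10), also $\|\Pi Bx'\|=(2+o(1))\sqrt{td/n}$.

Let $Q$ project onto the range of $\Pi P_d$. By (a), $Q$ has rank $d-1$ and $\|\Pi B\Pi-2Q\|=o(1)$. Choose an orthonormal basis of its range that starts with the direction of $\Pi Bx'$. In this basis, $QO$ is a Haar matrix $V$ on $\{x',e\}^\perp$ with $d-1$ orthonormal rows.

By the Gram–Schmidt decomposition of a Gaussian matrix, there is an independent lower triangular matrix $R$ such that $\Gamma_0=RV$ is standard Gaussian. Since $d=o(n)$, whp
$$\|R^TR/n-I\|=o(1),\qquad\operatorname{tr}(R^TR/n-I)=O(1),\qquad R_{11}=(1+o(1))\sqrt n .$$
Apply (1) on the sphere to $\Pi B\Pi-2Q$ and to $R^TR/n-I$. Both have rank below $d$ and norm $o(1)$. So the last term of (11) equals
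$$\tfrac2n\|\Gamma_0y_\perp\|^2+(1-y_\parallel^2)(a_d-2d/n)+o(\epsilon_d).$$
The middle term equals $\frac4ny_\parallel\sqrt{td}\,(\Gamma_0y_\perp)_1+o(\epsilon_d)$. With $\mathbf e_1$ the first coordinate vector, (11) therefore equals
$$a_d+\tfrac2n\big(\|y_\parallel\sqrt{td}\,\mathbf e_1+\Gamma_0y_\perp\|^2-d\big)+o(\epsilon_d).\tag{12}$$

Finally, build a standard Gaussian matrix $\tilde\Gamma$ as follows. Draw $\tilde\Gamma x'$ and $\tilde\Gamma e$ independently. On $\{x',e\}^\perp$, let $\tilde\Gamma$ be $\Gamma_0$ followed by a rotation that takes $\mathbf e_1$ to the direction of $\tilde\Gamma x'$. Then $\Gamma=\tilde\Gamma(I+(\sqrt t-1)xx^T)$ is a spiked sample.

Whp $\|\Gamma y\|$ differs from the norm in (12) by $O(\ln n+\sqrt{dk/n})=o(\sqrt h)$, uniformly in $y$. Both norms are $O(\sqrt d)$. This proves (c). ∎

**Lemma 5.** *Let $d\lesssim d_Q$, and let $\Gamma$ be a spiked sample with $D=d+O(k)$ rows. Define $t_0>1$ by $d\varphi(t_0)=h$, and let $t_*=\max(t,t_0)$. Whp*
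$$\max_{|S|=k}\|\Gamma x_S\|^2\ge t_*d-o(\sqrt{dh}),$$
*and every $k$-set $S$, with $\gamma=\gamma(S)$, satisfies*
$$\|\Gamma x_S\|^2\le t_*d-c\big[\gamma(1-\gamma)\sqrt{dh}+\gamma^2(t_*-t)d+(1-\gamma)(t_*-t_0)d\big]+o(\sqrt{dh}).$$

*Proof.* Let $\zeta=t_*-1$. The assumptions on $d$ give $\zeta\asymp t_0-1\asymp\sqrt{h/d}\lesssim1$. By $\chi^2$ tail bounds and a union bound over the $2^k$ sets $T\subseteq K$, whp
$$\|\Gamma\mathbf 1_T\|^2/k=(\gamma+(t-1)\gamma^2)\,d+O(\sqrt{dk}),\qquad\gamma=\gamma(T).\tag{13}$$

The likelihood ratio for a spike of variance $t_*$ along $x_S$, against a standard Gaussian matrix, is
$$\mathcal L_S=t_*^{-D/2}\exp\Big(\frac\zeta{2t_*}\|\Gamma x_S\|^2\Big).$$
Condition on the columns $\Gamma_K$ indexed by $K$, and let $T=S\cap K$. Then $\Gamma x_S$ is Gaussian with mean $\Gamma\mathbf 1_T/\sqrt k$ and covariance $(1-\gamma)I$. Therefore
$$\mathbb E[\mathcal L_S\mid\Gamma_K]=(1+\gamma\zeta)^{-D/2}\exp\Big(\frac{\zeta\,\|\Gamma\mathbf 1_T\|^2}{2k(1+\gamma\zeta)}\Big).$$
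At most $e^{(1-\gamma)h+O(k)}$ sets have overlap $\gamma$, and $\zeta\sqrt{dk}=o(h)$. By (13) and Markov's inequality, whp for all $\gamma$,
$$\ln\sum_{\gamma(S)=\gamma}\mathcal L_S\le(1-\gamma)h+d\varphi(1+\gamma\zeta)-c\,\zeta\gamma^2(t_*-t)d+o(h).\tag{14}$$

On the other hand,
$$\ln\mathcal L_S=\frac\zeta{2t_*}\big(\|\Gamma x_S\|^2-t_*d\big)+d\varphi(t_*)+O(k).$$
Strong convexity of $\varphi$ on $[1,t_*]$ gives
$$\varphi(1+\gamma\zeta)\le\gamma\varphi(t_*)-c\gamma(1-\gamma)\zeta^2,\qquad h/d=\varphi(t_0)\le\varphi(t_*)-c\zeta(t_*-t_0).$$
Substitute these into (14) and divide by $\zeta/(2t_*)$. This proves the upper bound.

If $t\ge t_0$, the set $K$ attains the lower bound, by (13). Otherwise consider only the columns outside $K$. Their law $\mathbb P_0$ is standard Gaussian. Let $\mathbb P_1$ be their law with a spike of variance $t_0$ on a uniformly random $k$-subset of $K^c$. Then $d\mathbb P_1/d\mathbb P_0$ is the average of $\mathcal L_S$ over these $e^{h+o(h)}$ subsets.

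The derivation of (14) applies to $\mathbb P_1$, with $t$ replaced by $t_0$. It shows that $d\mathbb P_1/d\mathbb P_0\le e^{o(h)}$ whp under $\mathbb P_1$. Also whp under $\mathbb P_1$,
$$\max_{S\subseteq K^c,\,|S|=k}\|\Gamma x_S\|\ge\sqrt{t_0d}-o(\sqrt h).$$
So this event has $\mathbb P_0$-probability at least $e^{-o(h)}$. The maximum is a $1$-Lipschitz function of the Gaussian entries. By Gaussian concentration, the event holds whp under $\mathbb P_0$ after enlarging the $o(\sqrt h)$ term. ∎

### 5.5 The candidate subgraphs: proof of Theorem 2

By Hoeffding's inequality, whp $x_S^TAx_S=\frac k2(1+\gamma(S)^2)+O(\sqrt h)$ for all $k$-sets. Since $\sqrt h=o(k)$, Step 3 selects a candidate whose overlap is within $o(1)$ of the largest. It remains to find the largest overlap.

The family $\mathcal S_d$ grows with $d$. By this monotonicity and by passing to subsequences, we may assume that $t$ converges and that $d/h$ has a limit in $(0,\infty)$. Then $\kappa\to0$, and the error $k^{-1/20}\Delta$ in Lemma 3 is $o(k/n)$. Note that $\gamma_*$ is the largest $\gamma\in[0,1]$ satisfying
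$$2\gamma h\le R(\gamma):=(1+(t-1)\gamma)\,d .$$
Write $P=P_{d+Ck}$, as in (5), and abbreviate $\chi_\pm(M)$ to $\chi_\pm$.

#### 5.5.1 Four estimates

The first three estimates hold whp in both models. First, for all $T\subseteq K$, with $\gamma=\gamma(T)$,
$$\tfrac nk\,\mathbf 1_T^TP_d\mathbf 1_T=\gamma R(\gamma)+o(h),\qquad\text{and likewise for }\chi_\pm.\tag{15}$$
In the Gaussian model this follows, for ranks $d+O(k)$, from Lemma 4(c) and (13), since $\ell(\mu_i)=2+o(1)$ and $a_d\sim2d/n$. By (5) it holds for $\chi_\pm$. Lemma 3, applied to the maximum deviation, transfers it to the graph model. There (5) returns us to $P_d$.

Second, for any given $s$ with $k\le s\le k\omega$,
$$\max_{|S|=s}\|Px_S\|\lesssim\sqrt{sL/n},\qquad\max_{|S|=s}|\langle w,x_S\rangle|\lesssim\sqrt{sL/n}.\tag{16}$$
In the Gaussian model, the first bound follows from Lemma 4(a) and from (1) applied to the rotated vectors $O\Pi x_S$. It transfers in the same way as (15). The second bound follows from (3) and a subgaussian union bound for $x_S^TWe$.

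Third, Lemma 2 and $P\preceq C\kappa\operatorname{Im}G(2+i\kappa)$ give
$$\max_{|J|\le k\omega}\|P_{JJ}\|\le n^{o(1)}k/n .\tag{17}$$

The fourth estimate concerns only the Gaussian model. Fix a number $\alpha$, a set $J\supseteq K$ with $|J|\le k\omega$, and a vector $y$ supported on $J$. Let $u=\alpha We+\chi_\pm y$, and let $u^\circ$ be its projection on the zero-sum vectors supported on $J^c$. Rotations of that subspace fix $x,e,y$, so $u^\circ$ has a uniformly random direction. For fixed $\varepsilon>0$ and $\varepsilon k\le s\le k\omega$, with probability $1-e^{-c_\varepsilon sL}$,
$$\max_{S\subseteq J^c,\,|S|=s}\langle u^\circ,x_S\rangle=(1\pm\varepsilon)\,\|u^\circ\|\sqrt{2sL/n}.\tag{18}$$
Indeed, for a standard Gaussian vector this maximum is $1$-Lipschitz with mean $(1+o(1))\sqrt{2sL}$. Centering and normalizing the vector gives (18).

#### 5.5.2 Upper bound

By (3), up to positive scaling and adding a constant vector, every nonzero vector in $\operatorname{span}(v_1,\dots,v_d)$ has the form
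$$u=\alpha w+u',\qquad u'\in\operatorname{range}P_d,\qquad\alpha^2+\|u'\|^2=1 .$$
Fix a small $\varepsilon>0$. We claim that whp the $k$-th largest entry of every such $u$ is at least $(1-6\varepsilon)\sqrt{2L/n}$.

*A sparse net.* By (17), there is a deterministic integer $N=n^{o(1)}$ with $N\ge\ln n$ and $\max_iP_{ii}\le Nk/n$ whp. Let $r=kN^2$ and $s=kN^4$. Let $\mathcal Y$ be the set of vectors with entries in $\{0,\pm\sqrt n/r\}$ and at most $3r$ nonzero entries.

Given $u'$, choose independent coordinates $y_i$, equal to $\operatorname{sign}(u_i')\sqrt n/r$ with probability $r|u'_i|/\sqrt n$ and to $0$ otherwise. These probabilities are below $1$, since $|u_i'|^2\le P_{ii}$. We have $\mathbb Ey=u'$, and the expected support size is at most $r$. Also $\chi_+u'=u'$, so
$$\mathbb E\|\chi_+y-u'\|^2\le(n/r)\max_iP_{ii}\le1/N .$$
By Markov's inequality, some $y\in\mathcal Y$ has $\|\chi_+y-u'\|^2\le3/N$.

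*A min–max statistic.* Let $\alpha$ range over the multiples of $1/n$ in $[-1,1]$, and define
$$Z=\min_{\alpha,\ y\in\mathcal Y}\ \max\Big\{1-\varepsilon-\alpha^2-\|\chi_+y\|^2,\ \ \max_{|S|=s}\frac{\langle\alpha We+\chi_+y,\,x_S\rangle}{\sqrt{2sL/n}}-1+4\varepsilon\Big\}.$$

In the Gaussian model, whp $\|We\|=1+o(1)$, and $\|PWe\|=o(1)$ by Lemma 4(a). Take $J=K\cup\operatorname{supp}y$. The vector $We$ has projection $o(1)$ on $e$ and on the coordinates in $J$, by Gaussian tail bounds. So does every unit vector in the range of $P$, by Lemma 4(a) and (17). Hence, simultaneously for all $\alpha$ and $y$,
$$\|(\alpha We+\chi_+y)^\circ\|^2=(1+o(1))(\alpha^2+\|\chi_+y\|^2).$$
There are $e^{O(rL)}=e^{o(sL)}$ pairs $(\alpha,y)$, so whp (18) holds for all of them. If the first entry of the maximum is below $\varepsilon$, then $\alpha^2+\|\chi_+y\|^2>1-2\varepsilon$, and the second entry is at least $\varepsilon$. Here the mean removed from $u^\circ$ contributes only $o(1)$. Thus $Z\ge\varepsilon$ whp.

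The vectors $\sqrt{k/n}\,y$ are flat, so $(k/n)Z$ is a min–max of $e^{kn^{o(1)}}$ forms. By Lemma 3, $Z>0$ whp in the graph model.

*Proof of the claim.* Given $u$, round $\alpha$ and choose $y$ from the net. The first entry of the maximum is $-\varepsilon+o(1)$, so the second is positive. Replace $\chi_+y$ by $u'$ using (16), and $We$ by $w$ using (3). We find that the $s$ largest entries of $u$ sum to at least $(1-5\varepsilon)s\sqrt{2L/n}$. By (16), the $k$ largest sum to $O(k\sqrt{L/n})$. Since $k=o(s)$, the claim follows.

Now let $S$ index the $k$ largest entries of $u$, and put $T=S\cap K$ and $\gamma=\gamma(S)$. By (3) and a second moment bound on $(We)_K$, whp $\|w_K\|=o(\sqrt{h/n})$. Using (15),
$$(1-6\varepsilon)\,\gamma k\sqrt{2L/n}\le\langle u,\mathbf 1_T\rangle\le\|P_d\mathbf 1_T\|+\sqrt k\,\|w_K\|\le\sqrt{\tfrac kn\big(\gamma R(\gamma)+o(h)\big)}.$$
Since $\varepsilon$ is arbitrary, $2\gamma^2h\le\gamma R(\gamma)+o(h)$. Hence $\gamma\le\gamma_*+o(1)$.

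#### 5.5.3 Lower bound

Fix $0<\gamma<\lim\gamma_*$. Then $R=R(\gamma)$ exceeds $2\gamma h$ by a constant factor. Fix $T\subseteq K$ of size $\lfloor\gamma k\rfloor$ and let $u=\chi_-\mathbf 1_T$. By (5), $u$ lies in the range of $P_d$. Let $\varepsilon<1-\gamma$ be a small positive constant.

For $T'\subseteq T$, apply (15) to $T$, $T'$ and $T\setminus T'$. Polarization gives
$$\langle u,\mathbf 1_{T'}\rangle=|T'|R/n+o(kh/n).$$
Taking $T'=\{i\in T:u_i\le(1-\varepsilon)R/n\}$ shows that all but $o(k)$ entries of $u$ on $T$ exceed $(1-\varepsilon)R/n$. Call these entries *good*.

By (15), $\|u\|^2\le\mathbf 1_T^T\chi_-\mathbf 1_T=(1+o(1))\gamma kR/n$. Apply (18) with $J=K$ and $s=\lceil\varepsilon k\rceil$. The mean of $u$ on $K^c$ is $O(\|u\|/\sqrt n)$, which is negligible. So in the Gaussian model, whp any $s$ entries of $u$ outside $K$ have average at most $(1+2\varepsilon)\sqrt{2\gamma hR}/n$. Lemma 3 gives the same in the graph model, with $1+3\varepsilon$. For small $\varepsilon$, this bound is less than $(1-\varepsilon)R/n$.

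Let $S$ index the $k$ largest entries of $u$. If $S$ contains all good entries, then $\gamma(S)\ge\gamma-o(1)$. Otherwise every entry on $S$ exceeds $(1-\varepsilon)R/n$. Then fewer than $s$ of them lie outside $K$, so $\gamma(S)\ge1-\varepsilon>\gamma$. Letting $\gamma$ increase to $\lim\gamma_*$ completes the proof. ∎

### 5.6 The rank-$d$ optimum: proof of Theorem 1

By passing to subsequences, it suffices to treat three cases.

**Case 1: $d=o(h)$.** Every maximizer is a candidate and $\gamma_*=o(1)$, so Theorem 2 applies.

In the other two cases $d\ge ch$, and we first reduce to the Gaussian model. By (3),
$$\mu_1\langle v_1,x_S\rangle=\sqrt k\,\langle e,v_1\rangle+\langle w,x_S\rangle.$$
The second bound in (16) does not involve $d$. It shows that $\ell(\mu_1)\langle v_1,x_S\rangle^2$ varies over $k$-sets by only $O(\sqrt{kh}/n)=o(\epsilon_d)$. By (2), it therefore suffices to study $x_S^TB_dx_S$.

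For a deterministic family $\mathcal F$ of $k$-sets, consider $\max_{S\in\mathcal F}x_S^TB_dx_S$. Apply (5) in the graph model, then Lemma 3, then (5) in the Gaussian model. Deterministic whp upper bounds at rank $d+Ck$, and lower bounds at rank $d-Ck$, pass in this way from the Gaussian model to the graph model at rank $d$. The loss is $k^{-1/20}\Delta$.

Fix $\gamma_0\in(0,1)$.

**Case 2: $ch\le d\le Cd_Q$.** Here $\Delta\lesssim\epsilon_d$. By Lemma 4(c), both bounds of Lemma 5 hold in the graph model for
$$\tfrac n2(x_S^TB_dx_S-a_d)+d$$
in place of $\|\Gamma x_S\|^2$, for the maximum over any given range of overlaps.

If $d\le(1-\varepsilon)d_Q$, then $\varphi(t_0)-\varphi(t)\ge\varepsilon h/d$. Since $\varphi'\lesssim\sqrt{h/d}$ on $[1,t_*]$, we get $(t_*-t)d\gtrsim\sqrt{dh}$. So every set of overlap at least $\gamma_0$ falls short of the maximum by $\Omega(\sqrt{dh})$.

If $d\ge(1+\varepsilon)d_Q$, then likewise $(t_*-t_0)d\gtrsim\sqrt{dh}$. So every set of overlap at most $1-\gamma_0$ falls short of the maximum by $\Omega(\sqrt{dh})$.

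**Case 3: $d/d_Q\to\infty$.** Here $\epsilon_d=o(\theta d/n)$ and $\Delta\lesssim\theta d/n$. By Lemma 4(b), the value of $K$ exceeds that of every set of overlap at most $1-\gamma_0$ by at least $\gamma_0b_d-o(\theta d/n)$. This is $\Omega(\theta d/n)$, so none of these sets is a maximizer.

Since $\gamma_0$ is arbitrary, the theorem follows. ∎
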